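# COGA: Certified On-the-Go Abstractions with Finite-Time Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

OGA-UCT merges equivalent state-action pairs while it searches, and its main theorem asserts that its values have the same limit as those of UCT. The theorem gives no rate and does not show that merging helps. We find that it also fails as stated. On a deterministic tree of depth two, with every merge correct and any fixed exploration constant, the two limits can differ by nearly the whole range of costs.

We propose *Certified On-the-Go Abstractions* (COGA), a planner that needs only sampled trajectories. We analyze it on finite-horizon MDPs with deterministic nonnegative costs, total cost at most one, and a known bound $B$ on stochastic branching. Suppose that the $Z$ state-action nodes form $m$ unknown clusters, of diameter at most $\eta$ and at mutual distance at least $\gamma\ge12\eta$. After $N$ trajectories of horizon $H$, the value error, averaged over the states reached at any depth by any policy, is with high probability
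$$\tilde O\Big(\sqrt{m/N}+HBZ/(\gamma N)+H\eta\Big).$$
The exact abstraction of every such MDP qualifies, with $\eta=0$ and some $\gamma>0$. For binary branching and logarithmic horizon, a lower bound shows that COGA is minimax optimal among sampling-only planners, up to logarithmic factors.

## Introduction

Monte-Carlo Tree Search (MCTS) planners such as UCT (Kocsis and Szepesvári 2006) estimate values from sampled trajectories. Many nodes of a planning problem behave alike, so it is natural to let them share samples. AS-UCT (Jiang, Singh, and Lewis 2014) and ASAP-UCT (Anand et al. 2015) look for such nodes between batches of search. OGA-UCT (Anand et al. 2016) finds them during the search itself.

Theorem 1 of Anand et al. (2016) states that, at every state and depth, OGA-UCT and UCT compute the same value in the limit. This leaves open how fast the values converge. It also leaves open whether a planner that must discover its abstraction can learn at the rate of the smaller, abstract MDP.

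We begin by examining the design choices behind such a guarantee, and show that the published theorem is false (Proposition 1). A stronger theorem therefore requires a different algorithm. Ours is *Certified On-the-Go Abstractions* (COGA). For finite MDPs with deterministic bounded costs and a known branching bound, it has three properties (Theorem 1). First, its values converge almost surely to the optimal values at every reachable node, without access to transition probabilities. Second, the leading term of its error is $\tilde O(\sqrt{m/N})$, where $m$ is the size of the abstract MDP. The ground size, the separation between classes, and all polynomial factors in horizon and branching enter only at order $1/N$. Finally, it adapts to separated approximate abstractions, at an additive cost proportional to their diameter, without being told any of their parameters.

We also show that the dependence on abstract size, ground size, separation and diameter is optimal for sampling-only planners, up to logarithmic factors (Theorem 2). Our bounds count trajectories rather than running time, and we report no experiments.

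## Background and Related Work

We consider a finite cost-minimization MDP unrolled to horizon $H$. Each state $s$ includes its depth and is reachable from the root $s_0$. States at depth $H$ are *leaves*, and all other states have at least one action. A state-action pair (SAP) node $z=(s,a)$ has a deterministic cost $C(z)\ge0$ and a successor distribution $P_z$ supported on at most $B$ states. We write $P_zf$ for the mean of $f$ under $P_z$. Costs are scaled so that every trajectory costs at most 1. There are $Z\ge H$ SAP nodes. The optimal values satisfy $Q^*(z)=C(z)+P_zV^*$ and $V^*(s)=\min_aQ^*(s,a)$, with $V^*=0$ at leaves.

A *sampling-only* planner knows $H$ and $B$ and draws at most $N$ trajectories from the root. It observes the states visited, their available actions and the costs paid.

### Monte Carlo Tree Search (MCTS)

UCT first tries every action of a state. It then minimizes $Q(s,a)-\kappa\sqrt{\ln n(s)/n(s,a)}$, where $Q$ averages the sampled returns, $n$ counts visits and $\kappa>0$ is fixed. Its value for a state is the least Q-value there.

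Shah, Xie, and Xu (2022) point out a gap in the original analysis of UCT and obtain rates using polynomial bonuses. Tran et al. (2026) prove an $O(N^{-1/2})$ root error for GS-Power-UCT, which shares samples between copies of the same state at the same depth. Neither analysis merges distinct states.

### Abstractions and MCTS

The ASAP abstraction (Anand et al. 2015) is built from the leaves upward. All leaves are equivalent. Two SAP nodes are equivalent if they agree in cost and in the probability of reaching each class of states. Two states are equivalent if their actions meet the same classes. We use its quantitative form, the finite-horizon lax bisimulation metric (Taylor, Precup, and Panangaden 2008).

**Distance:** Consider nodes of equal depth, possibly from different MDPs. Leaves have distance $D=0$. For SAP nodes,
$$D(z,z')=\min\Big\{1,\ |C(z)-C(z')|+\min_{\Gamma}\mathbb E_{(s,s')\sim\Gamma}D(s,s')\Big\},$$
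where $\Gamma$ ranges over couplings of $P_z$ and $P_{z'}$. For other states, $D$ is the Hausdorff distance between their sets of SAP nodes. This is a pseudometric, and it vanishes exactly on ASAP-equivalent pairs.

**Gaps and Clusters:** Let $0<\gamma\le1$ and $0\le12\eta\le\gamma$. We call $(\eta,\gamma)$ a *gap* of the MDP if no two SAP nodes of equal depth have distance strictly between $\eta$ and $\gamma$. Then $D\le\eta$ is an equivalence relation, whose classes we call *clusters*. We write $m$ for the number of SAP clusters over all depths. State distances obey the same dichotomy, and two states share a cluster exactly when their actions meet the same clusters.

Every MDP has a gap with $\eta=0$: take $\gamma$ to be the least positive distance, or 1 if there is none. Its clusters are the ASAP classes.

Schmöcker, Dockhorn, and Rosenhahn (2025) prove asymptotic convergence for an MCTS variant whose abstractions group only actions with a common parent. Finite-time bounds in terms of abstract size are known when the abstraction is supplied (Dong, Van Roy, and Zhou 2019; Efroni, Ghavamzadeh, and Mannor 2020), and Mazouz et al. (2026) study quotients by a group symmetry. Ortner (2013) aggregates states online using confidence intervals. Asadi et al. (2019) bound regret for known state-action classes. For unknown but separated classes, they prove correct clustering once every pair is well sampled, and assess regret experimentally.

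The closest guarantees we know concern block MDPs (Jedra et al. 2023; van Vuren et al. 2025). The latter work learns the blocks by random exploration and then obtains regret in which the ground size is only additive. It requires the states of a block to have identical ground transitions, and these transitions to be nearly uniform. We obtain a bound of that additive form for value estimation, with neither requirement.

## Design Choices for Abstraction Algorithms

Table 1 lists the choices on which COGA departs from OGA-UCT. We discuss each in turn.

| Design choice | OGA-UCT | COGA |
|---|---|---|
| quantity backed up | sampled return | Bellman value and radius |
| action selection | UCB rule | largest uncertainty |
| evidence for a merge | transition probabilities | sampled distance |
| resolutions maintained | one | $O(\log N)$ |

Table 1: Design choices in the two algorithms.

**Sampled Returns *vs.* Bellman Backups:** In OGA-UCT, a new SAP node starts in an abstract node of its own and is reassigned after every $K$ visits. A node leaving a singleton carries all its data with it. The UCB rule uses the counts and mean returns of abstract nodes, and the count of a state is the sum of these counts over its actions.

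A rarely visited state can thus inherit a large count for its best action. It then spends its visits on the other actions, and its parent sees only their poor returns.

**Proposition 1.** *For every $K\ge1$ and $\varepsilon\in(0,1)$ there is a deterministic tree with $H=2$ on which, for every $\kappa>0$ and every tie-breaking rule, the root value of UCT tends to $V^*(s_0)=0$ and that of OGA-UCT tends to $1-\varepsilon$.*

*Proof.* The root has an action $\ell$ of cost $1-\varepsilon$ leading to $x$, and an action $r$ of cost 0 leading to $y$. State $x$ has one action, of cost 0. State $y$ has an action $g$ of cost 0 and actions $a_1,\dots,a_k$ with distinct costs in $[1-\varepsilon/4,1]$. Take $k>\max\{4(K+1)/\varepsilon,\,16/\varepsilon^2\}$. The only SAP nodes that can merge are $g$ and the action of $x$. They are equivalent, and they merge once each has been selected $K$ times.

We claim that OGA-UCT selects $g$ at most $K$ times. Otherwise, consider its $(K+1)$-st selection. Let $n_\ell,n_r$ be the root counts before this trajectory, and let $n=n_\ell+n_r$. All $a_i$ have been tried, so $n_r>k$. Including the initial rollout from $y$, at most $K+1$ returns through $r$ were zero. Hence $Q(s_0,r)\ge1-\varepsilon/2$. Since the root selects $r$,
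$$\kappa\sqrt{\ln n}\,\big(n_r^{-1/2}-n_\ell^{-1/2}\big)\ge\varepsilon/2 .$$
Thus $n_\ell>n_r>K$, and the merge has happened. The first visits to $x$ and $y$ were rollouts, so $g$ has abstract count $n_\ell-1+K\ge n_\ell$ and $y$ has count $n-2$. Some $a_i$ has count at most $n_r/k$. Its bonus exceeds that of $g$ by at least
$$\kappa\sqrt{\ln(n-2)}\,\big(\sqrt k\,n_r^{-1/2}-n_\ell^{-1/2}\big)\ge\sqrt k\,\varepsilon/4>1 .$$
So $a_i$ is strictly preferred to $g$, a contradiction.

Both algorithms select $r$ infinitely often, since its bonus would otherwise diverge. In OGA-UCT the claim gives $\liminf Q(s_0,r)\ge1-\varepsilon/4$, while $Q(s_0,\ell)=1-\varepsilon$. In UCT an action $a_i$ is selected only while its bonus is at least $3/4$. This happens $O(\ln n_r)$ times, so $Q(s_0,r)\to0$. □

Other hazards of sharing statistics are described by Saffidine, Cazenave, and Méhat (2012). COGA avoids this one by using Bellman backups, as in Keller and Helmert (2013).

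**Optimism *vs.* Uncertainty:** The UCB rule is designed to avoid poor actions, whereas we want accurate values at every node. COGA therefore follows the largest uncertainty. We take the idea of bonuses of order $1/n$ from Ménard et al. (2021).

**Exact *vs.* Sampled Evidence:** OGA-UCT compares exact transition probabilities. COGA compares sampled models, and postpones a merge until the models are accurate enough.

**One *vs.* Many Resolutions:** The right tolerance for merging depends on the unknown gap. COGA maintains several tolerances and reconciles their answers, in the spirit of Lepski (1991) and Jiang, Kulesza, and Singh (2015).

## COGA

Given a budget $N$ and a confidence parameter $\delta\in(0,1)$, set
$$L=\ln(5H^2N^2/\delta),\quad \beta=2BL,\quad J=\lceil\log_2N\rceil,\quad T=\lfloor N/(J+2)\rfloor .$$
COGA maintains an *audit* of the ground MDP and $J+1$ *views*. View $j\in\{0,\dots,J\}$ is an abstraction with resolution $\theta_j=2^{-j}$. The audit and each view keep their own samples. Algorithm 1 gives the outer loop, and we describe its steps below.

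**Algorithm 1** COGA

```
1: for t = 1, ..., T do
2:     compute the audit's widths and values
3:     for each view do
4:         certify states and assign their SAP nodes
5:         compute values and radii from the leaves upward
6:     update the stored intervals
7:     sample one trajectory for the audit and one for each view
8:     add the new samples to the respective data
9: return the combined estimates
```

**Auditing (lines 2, 7):** Let $n(z)$ count the audit samples of $z$, and let $\hat P_z$ be their empirical distribution. The *width* of a node is
$$W(z)=\min\{1,\ \beta/n(z)+\hat P_zW\},\qquad W(s)=\max_aW(s,a),$$
with $W(z)=1$ if $n(z)=0$, and $W=0$ at leaves. An audit trajectory always takes an action of largest width.

The empirical MDP uses the observed costs and the distributions $\hat P_z$. In it, an untried action leads to depth $H$ at no cost. Let $\hat Q,\hat V$ be its optimal values, and put $\rho=\min\{1,\sqrt{HW}\}$ at every node.

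**Computing Abstractions (line 4):** Fix a view $j\ge1$ and write $\theta=\theta_j$. A state is *certified* from the first round in which $\rho(s)\le\theta$ onward. In that round its SAP nodes are processed one at a time.

The *key* of $z$ is a copy of the current empirical MDP rooted at $z$. If some abstract node of the same depth has a key within distance $3\theta$ of this one, $z$ joins such a node. Otherwise $z$ founds a new abstract node, which keeps the key of $z$ and the *seed* value $\hat Q(z)$. We write $u(z)$ for the abstract node containing $z$.

View 0 merges nothing. All its states are certified from the start, and each SAP node is its own abstract node with seed 0. Unvisited nodes are represented implicitly.

**Maintaining Q-Values and Radii (line 5):** Each step from $z_i$ to $s_i$ in a view leaves a record in $u(z_i)$. The record supplies a value $v_i$ and a radius $r_i$:

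- If $s_i$ was certified when the step was taken, the record is *live*. Then $(v_i,r_i)$ is the view's current pair $(V(s_i),R(s_i))$.
- Otherwise the record is *frozen*. Then $(v_i,r_i)$ is the pair $(\hat V(s_i),\rho(s_i))$ from the round of the step, so $r_i>\theta$.

Let $m_t$ be the number of abstract nodes in the view that have records, or 1 if there are none. Put $\lambda=\min\{1,L\sqrt{m_t/T}\}$. If $u$ has $n\ge1$ records from $k$ distinct members, define
$$b(u)=\frac{\beta k+L/\lambda}{n},\qquad R(u)=\min\Big\{\theta,\ b(u)+\frac1n\sum_ir_i\Big\}.$$
If $u$ has no records, set $b(u)=\infty$ and $R(u)=\theta$. The value $Q(u)$ is $\frac1n\sum_i(C(z_i)+v_i)$ when $R(u)<\theta$, and the seed otherwise. At a certified state,
$$V(s)=\min_aQ(u(s,a)),\qquad R(s)=\max_aR(u(s,a)),$$
and both are zero at leaves.

**Sampling Trajectory (line 7):** A view's trajectory starts at the root and takes actions maximizing $R(u(s,a))$. It stops at a leaf or at the first uncertified state, which may be the root.

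**Combining Estimates (lines 6, 9):** In each round, the audit offers $z$ the interval $\hat Q(z)\pm\rho(z)$. Each view that has assigned $z$ to a node $u$ offers $Q(u)\pm(R(u)+\lambda/8)$. We store the shortest interval ever offered by each source.

To obtain $Q_N(z)$, start from any number, for example the estimate of OGA-UCT. Project it successively onto the stored intervals of views $1,2,\dots,J$, of view 0 and of the audit, and finally onto $[0,1]$. Missing intervals are skipped. Set $V_N(s)=\min_aQ_N(s,a)$.

**Implementation Details:** At most $NH+1$ states are ever seen. The distance between two keys is computed by backward induction, with one transportation problem for each pair of SAP nodes. The running time is therefore polynomial in $N$, $H$ and the number of actions, though a trajectory costs more than in OGA-UCT.

## Characteristics of COGA

Let $\mathrm{err}(s)=\max_a|Q_N(s,a)-Q^*(s,a)|$. Writing $s_d$ for the state at depth $d$ under a policy $\pi$, define
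$$\mathrm{Err}_N=\max_\pi\max_{d<H}\ \mathbb E^\pi\,\mathrm{err}(s_d).$$
Let $p(s)>0$ be the largest probability with which a policy reaches $s$, and let $p_{\min}=\min_sp(s)$. Then $|V_N(s)-V^*(s)|\le\mathrm{Err}_N/p(s)$ at every non-leaf state. A greedy action at $s$ is suboptimal by at most $2\,\mathrm{err}(s)$, so the greedy policy loses at most $2H\,\mathrm{Err}_N$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Run COGA on a finite MDP with horizon $H$, $Z$ SAP nodes, branching at most $B$, and deterministic nonnegative costs totalling at most 1 on each trajectory. With probability at least $1-\delta$, the following hold simultaneously.*

*(a) For every gap $(\eta,\gamma)$, with $m$ clusters,*
$$\mathrm{Err}_N\le c\Big(L^{3/2}\sqrt{\frac mN}+L^4\frac{HBZ}{\gamma N}+H\eta\Big).$$

*(b) Regardless of the gaps,*
$$\mathrm{Err}_N\le c\Big(L^{3/2}\sqrt{\frac ZN}+L^3\frac{BZ}{N}\Big).$$

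*(c) For every gap, each view $j\ge1$ with $\eta\le\theta_j<\gamma/5$ and $\theta_j^2\ge cL^3HBZ/(p_{\min}N)$ ends with exactly the clusters as its abstract nodes.*

Take $\eta=0$ and $\delta=N^{-2}$. By the Borel–Cantelli lemma, almost surely $V_N(s)\to V^*(s)$ at every state, with error $O(N^{-1/2}\ln^{3/2}N)$. For all large $N$, the view with resolution closest to $N^{-1/4}$ is exactly the ASAP abstraction.

The leading term of (b) is the usual tabular rate (Ménard et al. 2021). For $\eta=0$ and $m\ll Z$, part (a) improves on it once $N\gg(HB/\gamma)^2Z$, up to logarithms.

We need two lemmas. The first concerns risk-sensitive values (Howard and Matheson 1972), which O'Donoghue (2021) uses for exploration. We use them only in the analysis, to keep $H$ out of the leading term. Let $G\in[0,1]$ be the cost remaining from a node. For $0<|\lambda|\le1$, put $U_\lambda=\min_\pi\lambda^{-1}\ln\mathbb E^\pi e^{\lambda G}$. Backward induction gives
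$$e^{\lambda U_\lambda(z)}=e^{\lambda C(z)}P_ze^{\lambda U_\lambda},\qquad U_\lambda(s)=\min_aU_\lambda(s,a).\tag{1}$$

**Lemma 1.**

*(i) For $0<\lambda\le1$, we have $Q^*-\lambda/8\le U_{-\lambda}\le Q^*\le U_\lambda\le Q^*+\lambda/8$.*

*(ii) With respect to $D$, optimal values are 1-Lipschitz and $U_\lambda$ is 3-Lipschitz.*

*(iii) Suppose $z,z'$ share a cluster, and $f$ is constant on state clusters with $\max f-\min f\le\gamma$. Then $|P_zf-P_{z'}f|\le\eta$.*

*Proof.* For (i), apply Jensen's inequality and Hoeffding's lemma to $G$ under each policy.

For (ii), let $F_f=\min_\pi\mathbb E^\pi f(G)$, where policies may depend on the history. We show by backward induction that $F_f$ is 1-Lipschitz for every 1-Lipschitz $f:\mathbb R\to\mathbb R$. At leaves it is constant. Since $F_f(z)=P_zF_{f(C(z)+\cdot)}$, every coupling $\Gamma$ gives
$$|F_f(z)-F_f(z')|\le|C(z)-C(z')|+\mathbb E_\Gamma D .$$
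The difference is also at most 1, because $G\in[0,1]$. Minimizing over actions preserves the bound in Hausdorff distance, which completes the induction.

Taking $f(g)=g$ proves the first claim. For the second, take $f(g)=e^{\lambda g}/\lambda$ on $[0,1]$, extended by constants. Then $F_f=f(U_\lambda)$, and $\max f'/\min f'\le e<3$ on $[0,1]$.

For (iii), an optimal coupling has $\mathbb E_\Gamma D\le\eta$. It therefore places the two successors in different clusters with probability at most $\eta/\gamma$. □

**Lemma 2.** *Let $\theta\le1$ and $\phi\ge0$. Let $f$ take values in $[0,\theta]$, and let $\mathrm{KL}(\hat P\|P)\le b$. If*
$$\min\{\theta,b+\hat Pf\}\le w\le\min\{\theta,b+\phi+\hat Pf\},$$
*then*
$$e^{-w}\le Pe^{-f}\qquad\text{and}\qquad e^w\le Pe^f+e\min\{1,2b+\phi\}.$$
*Both conclusions also hold when $w=\theta$ and $b=\infty$.*

*Proof.* The Donsker–Varadhan inequality gives $\pm\hat Pf\le b+\ln Pe^{\pm f}$. If $w=\theta$, the first conclusion follows from $f\le\theta$. Otherwise $w\ge b+\hat Pf\ge-\ln Pe^{-f}$.

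For the second, put $y=\ln Pe^f\ge0$. Then $w-y\le\min\{1,2b+\phi\}$. Since $w\le1$, we have $e^w-e^y\le e\max\{w-y,0\}$. □

*Proof of Theorem 1.* The proof has five parts. Errors never exceed 1, so by enlarging $c$ we may assume $N\ge4$. Then
$$N/(4L)\le T\le N-1,\qquad \sum_{n\le T}1/n\le L.$$
A subscript $t$ marks a quantity computed in round $t$ before sampling, and $\mathbb E_t$ is the conditional expectation at that moment. All implied constants are absolute. We repeatedly use $x/2\le1-e^{-x}\le x\le e^x-1\le2x$ on $[0,1]$.

**Part 1: Concentration.** Let $\phi(u)$ be the sum of the frozen radii in $u$ divided by its total number of records, or 0 if it has none. For round $t$, define:

- $X_t$, the sum of $\min\{1,2\beta/n(z)\}$ over the steps of the audit trajectory;
- for each view, $Y_t$, the sum of $\min\{1,2b(u)+\phi(u)\}$ over the steps of its trajectory;
- for each view, $\xi_t$, the value of $\rho_t$ at the last state of its trajectory.

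A step with count zero contributes 1. Note that $\xi_t=0$ if the last state is a leaf, and $\xi_t>\theta$ otherwise. We require three events.

*(E1) In the audit and in each view, the empirical distribution of the first $n$ samples of any $z$ has divergence at most $\beta/n$ from $P_z$.*

For $n$ independent samples on $B$ points, $\Pr[n\,\mathrm{KL}>\beta]\le(n+1)^Be^{-\beta}$ (Cover and Thomas 2006, Theorem 11.2.1). For $n\le T$ this is at most $e^{-L}$. In each of the $J+2$ data sets, index the at most $HT$ sampled nodes by order of first selection. Conditionally on that selection, the node's successors can be drawn independently in advance. The union bound thus has at most $HN^2$ terms.

*(E2) For every abstract node, every possible value of $\lambda$, both signs and every $n$, its first $n$ records satisfy*
$$\pm\lambda\sum_{i\le n}\big[C(z_i)+U_{\pm\lambda}(s_i)-U_{\pm\lambda}(z_i)\big]\le L .$$

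Index the abstract nodes of a view by order of first record. Whether a step belongs to a given index is determined before its successor is drawn. By (1), the exponential of the left side is therefore a nonnegative martingale with mean 1. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Each view has at most $HT$ indices and $HT$ values of $\lambda$, giving at most $2H^2N^2$ terms in all.

*(E3) Each sequence $A_t$ among $X_t/H$, $Y_t/H$ and $\xi_t$ satisfies*
$$\sum_tA_t\le2\sum_t\mathbb E_tA_t+L,\qquad\sum_t\mathbb E_tA_t\le2\sum_tA_t+2L .$$

Since $A_t\in[0,1]$, we have $\mathbb E_te^{A_t}\le e^{2\mathbb E_tA_t}$ and $\mathbb E_te^{-A_t}\le e^{-\mathbb E_tA_t/2}$. Markov's inequality for the resulting supermartingales bounds each failure probability by $e^{-L}$. There are at most $4N$ terms.

The total failure probability is at most $5H^2N^2e^{-L}=\delta$. None of the events refers to a gap. From now on we assume all three.

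**Part 2: The audit.** Let $\hat z$ be the copy of $z$ in the empirical MDP, and let $h$ be $H$ minus its depth. We claim that $D(\hat z,z)\le\sqrt{hW(z)}$, which implies the same bound for states. This is trivial if $W(z)=1$. Otherwise backward induction, the triangle inequality, Pinsker's inequality and Cauchy–Schwarz give
$$D(\hat z,z)\le\hat P_z\sqrt{(h-1)W}+\sqrt{\beta/n(z)}\le\sqrt{h\big(\hat P_zW+\beta/n(z)\big)} .$$
This proves the claim. With Lemma 1(ii), in every round,
$$|\hat Q(z)-Q^*(z)|\le D(\hat z,z)\le\rho(z).\tag{2}$$

Now apply Lemma 2 with $f=W_t$, $\theta=1$ and $\phi=0$. Its first conclusion shows that $1-e^{-W_t}$ is a supermartingale along the trajectory of any policy. Hence, for every policy and every stopping depth $\sigma$,
$$\mathbb E^\pi W_t(s_\sigma)\le2W_t(s_0).\tag{3}$$

Its second conclusion telescopes along the audit trajectory, giving $W_t(s_0)\le e\,\mathbb E_tX_t$. A node is sampled at most once per round, so $\sum_tX_t\le Z(1+2\beta L)$. By (E3) and $H\le Z$,
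$$\sum_tW_t(s_0)=O(BZL^2).\tag{4}$$

**Part 3: Soundness.** Fix a gap and a view $j\ge1$ with $5\theta<\gamma$. Parts 3 and 4 also apply to view 0, where we take clusters to be singletons, $\eta=0$ and $m=Z$.

By (2), each key is within $\theta$ of the true node. A node that joins $u$ is therefore within $5\theta<\gamma$ of its founder. So all members of $u$ lie in one cluster.

We claim that in every round, each member $z$ of $u$ satisfies
$$U_{-\lambda}(z)-R(u)-3h\eta\le Q(u)\le U_\lambda(z)+R(u)+3h\eta.\tag{5}$$
If $R(u)=\theta$, then $Q(u)$ is the seed. It is within $\theta+\eta$ of $Q^*(z)$, and Lemma 1(i) gives (5).

Otherwise we use backward induction. Every record satisfies $v_i\le U_\lambda(s_i)+r_i+3(h-1)\eta$. For a live record this follows from the induction hypothesis by minimizing over actions, and it is trivial at leaves. For a frozen record it follows from (2) and Lemma 1(i). Averaging and applying (E2),
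$$Q(u)\le\frac1n\sum_iU_\lambda(z_i)+\frac L{\lambda n}+\frac1n\sum_ir_i+3(h-1)\eta .$$
The first term is at most $U_\lambda(z)+3\eta$ by Lemma 1(ii). The next two sum to at most $R(u)$. The lower bound is symmetric, which proves (5).

By Lemma 1(i), every interval this view offers to $z$ is at distance at most $3H\eta$ from $Q^*(z)$. The intervals of view 0 and of the audit contain $Q^*(z)$.

**Part 4: The radii shrink.** Assume in addition that $\eta\le\theta$. Keys from one cluster are then within $2\theta+\eta\le3\theta$ of each other. Each cluster therefore contains at most one abstract node, and certified states in the same cluster have the same radius.

For any state $s$, let $\bar R(s)$ be this common radius if its cluster contains a certified state, and $\theta$ otherwise. Thus $\bar R$ is constant on clusters and lies in $[0,\theta]$.

Let $u$ have $n\ge1$ records from $k$ members. Let $\hat P$ be the empirical distribution of their successors, and put $\bar P=\frac1n\sum_iP_{z_i}$. Grouping records by member, convexity and (E1) give
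$$\mathrm{KL}(\hat P\|\bar P)\le\beta k/n\le b(u).$$
Live records have $r_i=\bar R(s_i)$, and frozen records have $r_i>\theta\ge\bar R(s_i)$. Hence
$$\hat P\bar R\le\frac1n\sum_ir_i\le\hat P\bar R+\phi(u).$$

Lemma 2 therefore applies with $w=R(u)$, $f=\bar R$ and $P=\bar P$. For $j\ge1$, the functions $e^{\pm\bar R}$ vary by at most $2\theta\le\gamma$. By Lemma 1(iii), we may replace $\bar P$ by $P_z$, at cost $\eta$, for any $z$ in the cluster of $u$. In view 0 the two distributions are equal. We obtain
$$e^{-R(u)}\le P_ze^{-\bar R}+\eta,\tag{6}$$
$$e^{R(u)}\le P_ze^{\bar R}+e\min\{1,2b(u)+\phi(u)\}+\eta.\tag{7}$$
Both inequalities also hold when $u$ has no records.

Consider any SAP node $z=(s,a)$. If the cluster of $s$ contains a certified state, that state has an action in the cluster of $z$, and (6) gives $e^{-\bar R(s)}\le P_ze^{-\bar R}+\eta$. If not, then $\bar R(s)=\theta$ and the same inequality is trivial. Iterating it, for every policy and depth,
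$$\mathbb E^\pi\bar R_t(s_d)\le2\bar R_t(s_0)+2H\eta.\tag{8}$$

It remains to bound $\bar R_t(s_0)$. The view's trajectory selects nodes with $R(u)=\bar R(s)$, and $\bar R_t\le\xi_t$ at its last state. Telescoping (7) gives
$$\bar R_t(s_0)\le\mathbb E_t[eY_t+2\xi_t]+H\eta.\tag{9}$$

We next sum the $Y_t$. Each abstract node receives at most one record per round. There are three contributions:

- Steps that create a node's first record contribute at most $m$.
- At later visits to the $i$-th node to receive a record, we have $m_t\ge i$, so $L/\lambda\le L+\sqrt{T/i}$. Abstract nodes have at most $Z$ members in total. The terms $b(u)$ at these visits thus sum to at most $L(\beta Z+Lm+2\sqrt{mT})$.
- A frozen record from round $t$ has radius $\xi_t$. It enters $\phi(u)$ with weight $1/n$ at each later visit, for a total weight of at most $L$.

Consequently,
$$\sum_tY_t\le O\big(L\sqrt{mT}+BZL^2\big)+L\sum_t\xi_t .$$

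Let $s_\sigma$ be the last state of the view's trajectory. Since $\xi_t$ is zero or exceeds $\theta$, we have $\xi_t\le\xi_t^2/\theta\le HW_t(s_\sigma)/\theta$. By (3) and (4), $\sum_t\mathbb E_t\xi_t=O(HBZL^2/\theta)$. Summing (9) and using both inequalities of (E3),
$$\sum_t\bar R_t(s_0)\le O\big(L\sqrt{mT}+HBZL^3/\theta\big)+TH\eta.\tag{10}$$
In view 0 every $\xi_t$ is zero, so the same argument gives
$$\sum_t\bar R_t(s_0)=O\big(L\sqrt{ZT}+BZL^2\big).\tag{11}$$

**Part 5: The output.** If $v'$ is the projection of $v$ onto an interval $I$, then for every $q$,
$$|v'-q|\le|I|+\mathrm{dist}(q,I),\qquad|v'-q|\le\max\{|v-q|,\ \mathrm{dist}(q,I)\}.\tag{12}$$

Claim (a) is trivial if $\gamma<12/N$. Otherwise some view $j\ge1$ has $\theta\in[\gamma/12,\gamma/6)$, and Part 4 applies to it. By (4) and (10), some round $t$ satisfies
$$\bar R_t(s_0)+\frac H\theta W_t(s_0)\le O\Big(L\sqrt{\frac mT}+\frac{HBZL^3}{\gamma T}\Big)+H\eta.\tag{13}$$

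By Part 3, the interval of view $j$ and all intervals used after it are at distance at most $3H\eta$ from $Q^*$. If $s$ is certified in view $j$ in round $t$, then (12) gives
$$\mathrm{err}(s)\le2\bar R_t(s)+\lambda_t/4+3H\eta .$$
If it is not, then $\rho_t(s)>\theta$, and the audit interval gives
$$\mathrm{err}(s)\le2\rho_t(s)\le2HW_t(s)/\theta .$$
So the sum of the two right sides bounds $\mathrm{err}(s)$ at every state. Taking expectations with (3) and (8),
$$\mathrm{Err}_N\le4\Big(\bar R_t(s_0)+\frac H\theta W_t(s_0)\Big)+\frac{\lambda_t}4+7H\eta .$$
Now (13), $\lambda_t\le L\sqrt{m/T}$ and $T\ge N/(4L)$ prove (a).

For (b), the interval of view 0 and all later intervals contain $Q^*$. So $\mathrm{err}(s)\le2\bar R_t(s)+\lambda_t/4$ for this view and every $t$. Apply (8), choose the best round in (11), and use $\lambda_t\le L\sqrt{Z/T}$.

For (c), equations (3) and (4) give a round in which $HW_t(s)=O(L^3HBZ/(p_{\min}N))$ for all $s$. If $c$ is large enough, every state is certified by then. Parts 3 and 4 show that the abstract nodes are exactly the clusters. □

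We now show that each of the three terms in Theorem 1(a) is needed.

**Theorem 2.** *There are absolute constants $c'>0$ and $m_0$ with the following property. Let $m_0\le m\le Z$, $N\ge1$, $0<\gamma\le1/4$ and $0\le12\eta\le\gamma$. For every sampling-only planner there is an MDP with $B=2$, $H=O(\log m)$, at most $Z$ SAP nodes, and a gap $(\eta,\gamma)$ with at most $m$ clusters, on which its estimate of $V^*(s_0)$ errs by at least*
$$c'\min\Big\{1,\ \sqrt{\frac ZN},\ \sqrt{\frac mN}+\frac Z{\gamma N}+\eta\Big\}$$
*with probability at least $1/4$.*

On this class, parts (a) and (b) of Theorem 1 together match the bound up to logarithmic factors.

*Proof.* We apply the standard bandit change-of-measure argument to three families of MDPs.

**Part 1: A common construction.** All cost is paid at the last step. The root has one action, which leads to $y$ with probability $q$ and otherwise to a state $y'$ of value 0. We omit $y'$ if $q=1$. State $y$ has $k$ actions. Action $i$ leads with probability $\mu_i$ to a state of value 1, and otherwise to a state $g_i$ of value 0.

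In the null MDP all $\mu_i$ equal $1/2$. Alternative $i$ lowers $\mu_i$ by $\Delta\le1/4$, which lowers the root value by $q\Delta$. Under the null, some action $i$ is taken at most $qN/k$ times in expectation. Each use contributes divergence $-\frac12\ln(1-4\Delta^2)\le3\Delta^2$.

Put $\nu=k/(6N)$ and suppose that $q\Delta^2\le\nu$. The observations under the null and under alternative $i$ then have divergence at most $1/2$, hence total variation at most $1/2$. On one of these two MDPs, the error is at least $q\Delta/2$ with probability at least $1/4$.

**Part 2: The abstract size.** We build the states $g_i$ from the bottom up. The last non-leaf layer has two states, with single actions of costs 0 and 1. Above a given layer, create one state for each of its subsets of size one or two, with a deterministic action to each element of the subset.

By induction, distinct states in a layer are at distance 1, and SAP distances are 0 or 1. Exactly one state in each layer has value 1, and the others have value 0. Layer sizes grow by a factor of at least $3/2$. Stop at the first layer with more than $k$ states. Keep its state of value 1 and $k$ others as $g_1,\dots,g_k$, and discard unreachable nodes.

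The MDP has $O(k)$ SAP nodes and horizon $O(\log(k+1))$. Distinct actions of $y$ are at distance at least $1/2$, so $(\eta,\gamma)$ is a gap when $q=1$. Choose $k=\Theta(m)$ so that there are at most $m$ SAP nodes. Taking $q=1$ and $\Delta=\min\{1/4,\sqrt\nu\}$ gives error $\Omega(\min\{1,\sqrt{m/N}\})$.

**Part 3: The ground size and the diameter.** Let $H=3$ and $k=Z-4$. Let all $g_i$ be one state $g$, and give $y'$ a single action leading to $g$. The two states at depth 2 have single actions of costs 0 and 1.

The distance between two SAP nodes at depth 1 is the difference of their probabilities of paying 1. It is therefore 0, $\Delta$, or at least $1/4$. If $\Delta\ge\gamma$ or $\Delta\le\eta$, then $(\eta,\gamma)$ is a gap with at most six clusters.

First take $\Delta=\max\{\gamma,\min\{1/4,\sqrt\nu\}\}$ and $q=\min\{1,\nu/\Delta^2\}$. Then $q\Delta=\min\{1/4,\sqrt\nu,\nu/\gamma\}$, giving error $\Omega(\min\{1,\sqrt{Z/N},Z/(\gamma N)\})$.

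Next take $q=1$ and $\Delta=\min\{\eta,\sqrt\nu\}$, giving error $\Omega(\min\{\eta,\sqrt{Z/N}\})$. The largest of the three bounds proves the theorem. □

## Conclusions

We have shown that OGA-UCT can converge to the wrong value even when its abstractions are exact. COGA also builds abstractions during search, and it converges at every reachable node. For deterministic bounded costs and a known branching bound, the leading term of its error is the rate of the abstract MDP. The price of discovering the abstraction appears only at order $1/N$.

Several limits remain. We do not know whether the factors $H$ and $B$ in the other terms of Theorem 1 are necessary. Theorem 2 does not cover planners that read transition probabilities, which can solve an explored graph exactly. Finally, whether the saving in trajectories outweighs the extra computation on planning benchmarks is an empirical question that we leave open.
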